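\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\LL}{\mathbb L}
\newcommand{\Sq}{\mathsf S}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}

\title{The bias of frozen-action second-order Sobolev training\\ in the Uncertain Volatility Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent method for the Uncertain Volatility Model trains a critic on values, gradients and Hessians, and computes the derivative targets with the action held fixed. We study its population version as the time step vanishes, for smooth payoffs, nondegenerate volatilities and fixed positive loss weights. Suppose that regression and maximization are exact, that states are sampled from a Black-Scholes model, and that the uncertainty set satisfies an explicit determinant condition. We prove, in every dimension, that the critics converge to the robust price function if and only if one constant covariance matrix is optimal at all times and states. Without the Hessian term, they always converge. When states are sampled from the actor itself, the same obstruction prevents convergence in the training norm, with no determinant condition, for every actor and every smooth critic class stable under the addition of quadratic polynomials. For one asset, we compute the bias of the mean Hessian to first order in the width of the volatility band. For volatility ratios below $(3+\sqrt5)/2$, we also show that the frozen-action recursion for the Gamma alone converges to minus the Theta of another option. A consistent second-order loss is given.
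\end{abstract}

\section{Introduction}

This paper concerns the Gamma learned by an actor-critic method in the Uncertain Volatility Model (UVM) of \cite{ALP95,GV02}. Abbas-Turki, Chassagneux, Lemor, Loeper and Sananes \cite{Abb26} bracket the robust price by primal and dual quantities built from the Hessian of a candidate. Since the quality of the bracket depends on this Hessian, they add a second-order term to the Sobolev loss of their backward scheme \cite{Abb26spg}, following \cite{Cza17,HS20}. At each sampled state, the action is computed once and then frozen while the continuation value is differentiated twice. We ask whether the resulting scheme still approximates the UVM price.

Freezing an optimal action is harmless at first order, by the envelope theorem \cite{MS02}. At second order it omits a nonnegative term. This one-step fact is classical: it is the Le Chatelier principle of \cite{Sam47}, and the omitted term is the Schur complement of differential dynamic programming \cite{JM70}. It is also known that kinks and jumps of the payoff bias pathwise sensitivities \cite{BG96}, and hence the networks trained on them \cite{GK25}. These facts do not settle our question. Optimal volatilities are often bang-bang, and the frozen target is exact wherever the action is locally constant. Moreover, every regression also receives correct value and gradient targets, and the next actor reacts to the fitted critic. We know of no earlier analysis of the continuous-time limit of such a recursion.

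We say that a payoff is of Black-Scholes type if one constant covariance matrix is optimal at all times and states. For one asset, these are the convex and the concave payoffs. We work throughout with smooth payoffs, so that the effects below come from the control alone.

Our starting point is a rigidity property. If the value, gradient and Hessian of the price are all recovered by averaging those of the payoff along controlled trajectories, then the payoff is of Black-Scholes type. The proof uses the nonnegative Hamiltonian penalty that defines the dual bound of \cite{Abb26}. A first consequence is Theorem~\ref{thm:onpolicy}: under on-policy sampling, the critics cannot converge in the training norm for any other payoff. This holds for arbitrary nondegenerate uncertainty sets and arbitrary actors, provided that quadratic polynomials can be added to the critic.

We then study the backward scheme with exact regression and maximization, and with states sampled from a reference Black-Scholes model. This scheme is nonlocal, and we have no comparison principle for it. We prove that it is stable under a determinant condition, which is a discrete-time relative of the Cordes condition \cite{Cor56,SS16}. We describe its limit points, and show that the total mass of the omitted terms converges to a moment of the Black-Scholes-Barenblatt residual. This leads to the main result, Theorem~\ref{thm:main}: under these assumptions, the prices themselves converge to the UVM price function if and only if the payoff is of Black-Scholes type. The conclusion holds however small the positive weight of the Hessian term is. With weight zero, the scheme is exact dynamic programming.

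These results do not affect the validity of the bounds of \cite{Abb26}, which do not depend on how the candidate was trained. They are also compatible with the gains reported there for small networks on a fixed grid. They show that, for the idealized scheme, a bias remains after all approximation, sampling and time-step errors have been removed.

\bigskip
Section~\ref{sec:model} introduces the model and the targets. Section~\ref{sec:obstruction} proves the rigidity property and treats on-policy sampling. Section~\ref{sec:backward} analyzes the backward scheme and gives a consistent loss. Section~\ref{sec:one} contains explicit results for one asset.

\paragraph{Notation.}
On the space $\mathbb S^d$ of symmetric matrices we write $B:B'=\Tr[BB']$, $|B|^2=B:B$ and
\[
\langle B,B'\rangle_*=2B:B'+\Tr B\,\Tr B'.
\]
Thus $|B|_*^2=\E(\zeta^\top B\zeta)^2$ for a standard Gaussian vector $\zeta$. The jet of a function is $Jf=(f,\nabla f,D^2f)$. We fix weights $\eta_1,\eta_2>0$ and equip $\R\times\R^d\times\mathbb S^d$ with the Euclidean norm
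\[
|z|_\eta^2=z_0^2+\eta_1|z_1|^2+\eta_2|z_2|_*^2 .
\]
A Gaussian law $\mu$ and its density are denoted by the same letter, and $H^2(\mu)=\{f:Jf\in L^2(\mu)\}$. Constants $C$ never depend on the time step or on the actor.

\section{The Uncertain Volatility Model and frozen-action targets}
\label{sec:model}

We use logarithmic prices and take the short rate to be zero. A constant rate is removed by discounting and translating the state. Let $\K$ be the set of admissible covariance matrices, let $g$ be the payoff, and set $G(y)=g(e^y)$. The following assumptions hold throughout.
\begin{enumerate}[label=\textbf{(H\arabic*)},leftmargin=*]
\item $\K$ is a nonempty compact set of positive definite matrices.
\item $G\in\mathcal C^3(\R^d)$, with bounded derivatives of orders one, two and three.
\end{enumerate}
For $c,\gamma\in\mathbb S^d$, set $b(c)=-\frac12(c^{ii})_{i\le d}$ and
\[
\Gamma f=\tfrac12\bigl(D^2f-\diag\nabla f\bigr),\quad
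L_cf=c:\Gamma f,\quad
H^\star[\gamma]=\max_{c\in\K}c:\gamma,\quad
F(\gamma,c)=H^\star[\gamma]-c:\gamma .
\]
The function $F$ is the dual penalty of \cite{Abb26}, and is nonnegative for $c\in\K$. For positive definite $c$, the semigroup generated by $L_c$ is
\[
P^c_sf(y)=\E f\bigl(y+sb(c)+\sqrt s\,c^{1/2}\xi\bigr),\qquad \xi\sim\mathcal N(0,I_d).
\]
A controlled process solves $dY_t=b(c_t)\,dt+c_t^{1/2}dB_t$, where $B$ is a Brownian motion and $(c_t)$ is progressively measurable with values in $\K$. The value function is $W(t,y)=\sup\E[G(Y_T)]$, over controlled processes started from $Y_t=y$. We define it for all $t\le T$, including negative times. The Black-Scholes-Barenblatt residual is
\[
\mathcal R(w)=\partial_tw+H^\star[\Gamma w].
\]
Recall that $W$ is the unique viscosity solution with linear growth of $\mathcal R(W)=0$, $W(T,\cdot)=G$. This holds for any Lipschitz $G$.

\begin{lemma}\label{lem:W}
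The function $W$ is $\mathcal C^{1,2}$ on $(-\infty,T)\times\R^d$, and $\partial_tW$, $\nabla W$ and $D^2W$ are bounded.
\end{lemma}

See Appendix~\ref{app} for the proof. By It\^o's formula, $W(t-\varepsilon,Y_t+z)$ is a supermartingale for every controlled process, every $\varepsilon\ge0$ and every $z\in\R^d$.

The payoff is \emph{of Black-Scholes type} if there is $c^\circ\in\K$ such that
\begin{equation}\label{eq:BS}
F(\Gamma G(y),c^\circ)=0\qquad\text{for all }y\in\R^d.
\end{equation}
This is equivalent to $W(t,\cdot)=P^{c^\circ}_{T-t}G$ for all $t$. Indeed, the matrices $\gamma$ with $F(\gamma,c^\circ)=0$ form a closed convex cone, and $\Gamma$ commutes with the semigroup. Hence \eqref{eq:BS} implies that $P^{c^\circ}_{T-t}G$ has zero residual. The converse follows by letting $t\uparrow T$. If $d=1$ and $\K$ is not a point, \eqref{eq:BS} says that $g$ is convex or concave.

Let $h=T/N$ and $t_n=nh$. An \emph{actor} is a family of Borel maps $c_n:\R^d\to\K$. It drives the controlled process that uses $c_n(Y_{t_n})$ on $[t_n,t_{n+1})$, and we write $Y_n=Y_{t_n}$. Given the next critic $w_{n+1}$, the frozen-action targets of \cite[Section~5.1.1]{Abb26} at a state $y$ are the components of $Jw_{n+1}$ at the next state. Their conditional mean is
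\begin{equation}\label{eq:target}
Z_n(y)=(Z_{n,0},Z_{n,1},Z_{n,2})(y)=\bigl(P_h^cJw_{n+1}\bigr)(y)\big|_{c=c_n(y)} .
\end{equation}
Average the loss over the innovation and the Gaussian probing direction, and discard the variance term, which does not involve the critic. The loss of a critic $w$ becomes the integral of $|Jw-Z_n|_\eta^2$ against the sampling law. Any normalization of the three terms is taken to be fixed, and is included in $\eta_1$ and $\eta_2$.

\section{An obstruction to learning the Gamma}
\label{sec:obstruction}

\subsection{Rigidity}

\begin{proposition}\label{prop:rigid}
Let $y_0\in\R^d$. Suppose that, for every $\delta>0$, there are a probability measure $\nu$ on $\{|y-y_0|\le\delta\}$ and controlled processes $Y^k$ with initial law $\nu$ such that
\begin{equation}\label{eq:transport}
\lim_{k\to\infty}\E\bigl[JG(Y^k_T)\bigr]=\int JW(0,\cdot)\,d\nu .
\end{equation}
Then the payoff is of Black-Scholes type.
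\end{proposition}

\begin{proof}
Since $\Gamma G$ is Lipschitz, constant controls give
$W(T-\varepsilon,\cdot)\ge G+\varepsilon H^\star[\Gamma G]-C\varepsilon^{3/2}$ for $0<\varepsilon\le1$. The supermartingale property of $W(t-\varepsilon,Y^k_t)$ therefore yields
\[
\int W(-\varepsilon,\cdot)\,d\nu\ge\E G(Y_T^k)+\varepsilon\,\E H^\star[\Gamma G(Y_T^k)]-C\varepsilon^{3/2}.
\]
Let $k\to\infty$, use the first component of \eqref{eq:transport}, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. As $\mathcal R(W)=0$,
\[
\limsup_k\E H^\star[\Gamma G(Y_T^k)]\le\int H^\star[\Gamma W(0,\cdot)]\,d\nu .
\]
Choose $c^\circ\in\K$ with $F(\Gamma W(0,y_0),c^\circ)=0$. The other two components of \eqref{eq:transport} now give
\begin{equation}\label{eq:penalty}
\limsup_k\E F(\Gamma G(Y_T^k),c^\circ)\le\int F(\Gamma W(0,\cdot),c^\circ)\,d\nu .
\end{equation}
The right-hand side tends to zero with $\delta$.

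Suppose that $F(\Gamma G(z),c^\circ)>0$ for some $z$. Put
\[
x=y-y_0-\tfrac tT(z-y_0),\qquad q=(a^2-|x|^2)^+,\qquad \varphi(t,y)=e^{\lambda t}q^3,
\]
where $a>0$ is so small that $F(\Gamma G,c^\circ)>0$ on the closed ball of center $z$ and radius $a$. For $\lambda$ large and all $c\in\K$,
\[
(\partial_t+L_c)\varphi\ge e^{\lambda t}q\bigl(\lambda q^2-Cq+12\,x^\top cx\bigr)\ge0 .
\]
Also, $F(\Gamma G,c^\circ)\ge\kappa\varphi(T,\cdot)$ for some $\kappa>0$. The left-hand side of \eqref{eq:penalty} is thus at least $\kappa\int\varphi(0,\cdot)\,d\nu$, which tends to $\kappa a^6>0$ as $\delta\downarrow0$. This contradiction proves \eqref{eq:BS}.
\end{proof}

\subsection{On-policy sampling}

For each $N$, take any actor and start its process from $Y_0=y_0$. Let $w_N=G$, and let $w_0,\dots,w_{N-1}$ be $\mathcal C^2$ functions whose jets have polynomial growth. We only assume that, for $n<N$ and every polynomial $\phi$ of degree at most two,
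\begin{equation}\label{eq:stationary}
\E\bigl\langle Jw_n(Y_n)-Jw_{n+1}(Y_{n+1}),J\phi(Y_n)\bigr\rangle_\eta=0 .
\end{equation}
This holds when $w_n$ is a local minimizer of the loss under the law of $Y_n$, within a class stable under the addition of such polynomials. A network with a quadratic skip connection is an example.

\begin{theorem}[On-policy inconsistency]\label{thm:onpolicy}
Assume \textup{(H1)}, \textup{(H2)} and \eqref{eq:stationary}. If the payoff is not of Black-Scholes type, then
\[
\liminf_{N\to\infty}\ \max_{0\le n\le N}\E\bigl|Jw_n(Y_n)-JW(t_n,Y_n)\bigr|_\eta^2>0 .
\]
\end{theorem}

\begin{proof}
Suppose that the maximum tends to zero along a subsequence, to which we restrict ourselves. For a polynomial $\psi$ and a family $f=(f_n)$, define
\[
I_\psi(f)=\sum_{n<N}\E\bigl[\psi(Y_n)\bigl(f_n(Y_n)-f_{n+1}(Y_{n+1})\bigr)\bigr].
\]
Summation by parts turns this into two boundary terms and the sum of
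$\E[f_{n+1}(Y_{n+1})(\psi(Y_{n+1})-\psi(Y_n))]$. The increment of $\psi$ equals
$\sqrt h\,\nabla\psi(Y_n)^\top c_n(Y_n)^{1/2}\xi_n$ up to $O(h)$ in $L^2$, where $\xi_n$ is the Gaussian innovation. Integrating by parts in $\xi_n$, we obtain
\begin{equation}\label{eq:I}
|I_\psi(f)|\le C_\psi\Bigl(\max_n\|f_n(Y_n)\|_{L^2}+h\sum_{n=1}^N\|\nabla f_n(Y_n)\|_{L^2}\Bigr)
\end{equation}
whenever the $f_n$ are $\mathcal C^1$ and have polynomial growth, together with their gradients.

Taking $\phi=1$ in \eqref{eq:stationary} gives $\E G(Y_N)=w_0(y_0)\to W(0,y_0)$. By Lemma~\ref{lem:W}, the variables
\[
d_n=W(t_n,Y_n)-\E[W(t_{n+1},Y_{n+1})\mid Y_n]
\]
lie in $[0,Ch]$, and we have just shown that $\sum_n\E d_n\to0$. The Cauchy-Schwarz inequality gives $I_\psi(W)\to0$ for every $\psi$.

Let $\psi\ge0$ and $v\in\R^d$. Translates of $W$ give supermartingales, so the difference quotient $f^\varepsilon=(W(\cdot,\cdot+\varepsilon v)-W)/\varepsilon$ satisfies $\liminf_NI_\psi(f^\varepsilon)\ge0$ for $\varepsilon>0$. As $\varepsilon\downarrow0$, the function $f^\varepsilon-\partial_vW$ tends to zero uniformly. Its gradient is bounded and tends to zero locally uniformly on $[0,T)\times\R^d$. The laws of the $Y_n$ are tight, so \eqref{eq:I} gives $\liminf_NI_\psi(\partial_vW)\ge0$. Replacing $v$ by $-v$ shows that $I_\psi(\partial_vW)\to0$. This extends to every $\psi$, since each polynomial is a difference of nonnegative ones.

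By \eqref{eq:I} and the assumed convergence of the jets, $I_\psi(w)\to0$ and $I_\psi(\partial_vw)\to0$ as well. The choice $\psi=1$ gives $\E\nabla G(Y_N)\to\nabla W(0,y_0)$. Finally, summing \eqref{eq:stationary} for a quadratic $\phi$ gives
\[
\eta_2\bigl\langle D^2w_0(y_0)-\E D^2G(Y_N),D^2\phi\bigr\rangle_*
=-I_\phi(w)-\eta_1\sum_{i}I_{\partial_i\phi}(\partial_iw)\longrightarrow0 .
\]
Hence \eqref{eq:transport} holds with $\nu$ the Dirac mass at $y_0$, and Proposition~\ref{prop:rigid} applies.
\end{proof}

\section{The backward scheme under Gaussian sampling}
\label{sec:backward}

In a backward scheme, the sampling laws are chosen before the actor. We take them from a reference model with positive definite covariance $\bar c$:
\[
\mu_t=\mathcal N\bigl(y_0+tb(\bar c),(t+t_*)\bar c\bigr),\qquad \mu_n=\mu_{t_n}.
\]
Here $t_*>0$ is arbitrary and makes the initial law nondegenerate. We assume $h\le t_*/2$. The scheme is $w_N=G$ and
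\begin{equation}\label{eq:scheme}
c_n(y)\in\arg\max_{c\in\K}P_h^cw_{n+1}(y),\qquad
w_n=\arg\min_{w\in H^2(\mu_n)}\int|Jw-Z_n|_\eta^2\,d\mu_n,
\end{equation}
with $Z_n$ given by \eqref{eq:target} and any Borel choice of maximizer. We add the following assumption.
\begin{enumerate}[label=\textbf{(H\arabic*)},leftmargin=*,start=3]
\item For every $c\in\K$, the matrix $2\bar c-c$ is positive definite and
\[
\frac{\det c\,\det(2\bar c-c)}{(\det\bar c)^2}>\frac49 .
\]
\end{enumerate}

\begin{remark}
Assumption (H3) holds in every dimension when $\K$ is close enough to $\bar c$. For $d=1$ and $\bar c$ the midpoint of the variance band, it reads $\sigma_{\max}/\sigma_{\min}<(3+\sqrt5)/2\approx2.62$.

It also holds for the uncertainty set of the butterfly example of \cite{Abb26}, where $\sigma^1,\sigma^2,\rho\in[0.3,0.5]$. Take $\bar c^{11}=\bar c^{22}=0.18$ and $\bar c^{12}=0.072$. That set lies in the convex hull of the eight matrices with $c^{11},c^{22}\in\{0.09,0.25\}$ and $c^{12}\in\{0.3\sqrt{c^{11}c^{22}},(c^{11}+c^{22})/4\}$. The ratio in (H3) is log-concave and exceeds $1/2$ at these matrices. We make no such claim for the other two examples of \cite{Abb26}.
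\end{remark}

\subsection{Stability}

The substitution $y=y_0+tb(\bar c)+((t+t_*)\bar c)^{1/2}x$ identifies $L^2(\mu_t)$ with $\mathcal H=L^2(\mathcal N(0,I_d))$. Functions may take values in any Euclidean space, and $\|\cdot\|$ denotes the norm of $\mathcal H$. Sequences indexed by $n$ are regarded as step functions in $\LL=L^2(0,T;\mathcal H)$. Derivatives are always taken in the variables $(t,y)$.

Let $\Lambda$ be the operator equal to $k$ on the $k$-th Hermite chaos, and write $\bar P=P_h^{\bar c}$. By Mehler's formula, $\bar P:L^2(\mu_{n+1})\to L^2(\mu_n)$ acts on $\mathcal H$ as $\varrho_n^\Lambda$, where $\varrho_n^2=(t_n+t_*)/(t_n+h+t_*)$. Set $Q_n=1-\varrho_n^\Lambda$. Let $\widehat\K$ be the convex hull of $\K\cup\{\bar c\}$.

\begin{lemma}\label{lem:onestep}
Assume \textup{(H3)}. There is $\theta<1$ with the following property. For $f\in L^2(\mu_{n+1})$, the function $P^c_hf(y)$ is smooth in $(y,c)$, and
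\begin{equation}\label{eq:cordes}
\Bigl\|\sup_{c\in\K}|(P_h^c-\bar P)f|\Bigr\|\le\theta\|Q_nf\|+C\sqrt{h\langle f,Q_nf\rangle}.
\end{equation}
Moreover, there is a function $\Sq f\ge0$ such that, for $c,c'\in\widehat\K$,
\begin{equation}\label{eq:lip}
|(P_h^c-P_h^{c'})f|\le C|c-c'|\,\Sq f,\qquad
\|\Sq f\|^2\le C\bigl(\|Q_nf\|^2+h\langle f,Q_nf\rangle\bigr).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app}. In particular $Z_n\in L^2(\mu_n)$, so the scheme is well defined. Let $\Pi_n$ be the orthogonal projection onto the closed subspace $JH^2(\mu_n)$, and put $u_n=Jw_n$. Since $\bar Pu_{n+1}=J\bar Pw_{n+1}$ is already a jet,
\begin{equation}\label{eq:recursion}
u_n=\Pi_nZ_n=\bar Pu_{n+1}+\Pi_n\bigl(Z_n-\bar Pu_{n+1}\bigr).
\end{equation}
The next estimate therefore applies to the scheme, with $f_n=0$.

\begin{lemma}\label{lem:energy}
Assume \textup{(H3)}. Let $u_n=\bar Pu_{n+1}+r_n+hf_n$ for $n<N$, where
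$\|r_n\|\le\|\sup_{c\in\K}|(P_h^c-\bar P)u_{n+1}|\|$. Set $\mathcal E_n=\langle u_n,Q_nu_n\rangle/h$. Then
\begin{multline*}
\max_n\bigl(\|u_n\|^2+\mathcal E_n\bigr)
+\frac1h\sum_{n<N}\bigl(\|u_n-u_{n+1}\|^2+\|Q_nu_{n+1}\|^2+\|\Sq u_{n+1}\|^2\bigr)\\
\le C\Bigl(\|(1+\Lambda)^{1/2}u_N\|^2+h\sum_{n<N}\|f_n\|^2\Bigr).
\end{multline*}
\end{lemma}

\begin{proof}
For $p\in[0,1]$, convexity of the square gives
\[
(1-p)\|pu+r\|^2\le(1-p)\|u\|^2-(1-p)^2\|u\|^2+\|r\|^2 .
\]
Applying this on each chaos, with $p=\varrho_n^k$, we get
\[
h\mathcal E_n\le\langle u_{n+1},Q_nu_{n+1}\rangle-\|Q_nu_{n+1}\|^2+\|r_n+hf_n\|^2 .
\]
We have $1\le\log\varrho_n/\log\varrho_{n+1}\le1+Ch$, and hence $Q_n\le(1+Ch)Q_{n+1}$. Fix $\theta'\in(\theta^2,1)$. By \eqref{eq:cordes} and Young's inequality,
\[
\mathcal E_n+\frac{1-\theta'}h\|Q_nu_{n+1}\|^2\le(1+Ch)\mathcal E_{n+1}+Ch\|f_n\|^2 .
\]
Since $Q_N\le Ch\Lambda$, Gronwall's lemma bounds the terms involving $\mathcal E_n$ and $Q_n$. The others follow from Lemma~\ref{lem:onestep} and the identity $u_n-u_{n+1}=-Q_nu_{n+1}+r_n+hf_n$.
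\end{proof}

We also need to compare the law of the actor's process with the sampling law. The proof of the next lemma is in Appendix~\ref{app}.

\begin{lemma}\label{lem:density}
Assume \textup{(H3)}, and let $\nu$ be the uniform law on a ball. For each $N$, take any actor, start its process from $\nu$, and let $\rho_n$ be the density of $Y_n$ with respect to $\mu_n$. Then the step functions $(\rho_n^2)_{n<N}$ are uniformly integrable for $dt\otimes\mathcal N(0,I_d)$.
\end{lemma}

\subsection{The continuous-time limit}

\begin{proposition}[Limit points]\label{prop:limit}
Assume \textup{(H1)--(H3)}. Every sequence $N\to\infty$ has a subsequence along which
\[
\max_n\|Jw_n-Jw(t_n,\cdot)\|\to0,\qquad (Z_n-Jw_n)/h\rightharpoonup\Theta\quad\text{in }\LL,
\]
for some $w$ and $\Theta$. The jet $Jw$ is continuous in time with values in $\mathcal H$, and has one time derivative and two space derivatives in $\LL$. Moreover:
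\begin{enumerate}[label=\textup{(\roman*)}]
\item for a.e.\ $t$, $\int\langle\Theta,J\phi\rangle_\eta\,d\mu_t=0$ for all polynomials $\phi$;
\item the first component of $\Theta$ is $\mathcal R(w)$;
\item $\Theta=(\partial_t+L_{c_w})Jw$ a.e.\ on the set where $c\mapsto c:\Gamma w$ has a unique maximizer $c_w$ in $\K$.
\end{enumerate}
\end{proposition}

In (iii), the coefficient $c_w(t,y)$ is not differentiated. This is the difference from the equation $J\mathcal R(W)=0$ satisfied by the price.

\begin{proof}
By (H2), the right-hand side in Lemma~\ref{lem:energy} is bounded. Hence
\[
\|u_n-u_m\|\le C|t_n-t_m|^{1/2},\qquad
\|\mathbf 1_{\Lambda>k}u_n\|^2\le\frac{Ch}{1-\varrho_n^k}\le C\Bigl(h+\frac1k\Bigr).
\]
The Arzel\`a-Ascoli theorem gives a subsequence converging uniformly in time. Its limit is a jet $u=Jw$, because weak derivatives pass to the limit. Fatou's lemma over the chaoses gives $\Lambda u\in\LL$, so $\nabla u$ and $D^2u$ belong to $\LL$.

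For fixed $c\in\widehat\K$, the sequence $\Theta^N_c=(P_h^cu_{n+1}-u_n)/h$ is bounded in $\LL$. Summation by parts against a smooth compactly supported function identifies its weak limit:
\begin{equation}\label{eq:weak}
\Theta^N_c\rightharpoonup(\partial_t+L_c)u .
\end{equation}
In particular $\partial_tu\in\LL$. By \eqref{eq:lip}, $\Theta^N=(Z_n-u_n)/h$ is bounded too, and we may assume that it converges weakly. It is orthogonal to all jets, which gives (i).

The actor maximizes over $c\in\K$ the quantity
\begin{equation}\label{eq:q}
q_n^c=\frac{(P_h^c-\bar P)w_{n+1}}h=\int_0^1(c-\bar c):P_h^{\bar c+s(c-\bar c)}\Gamma w_{n+1}\,ds .
\end{equation}
Since $\Gamma w_n$ is a linear function of $u_n$, \eqref{eq:lip} gives
\[
\sup_{c\in\K}\bigl|q_n^c-(c-\bar c):\Gamma w_n\bigr|\le C\bigl(\Sq u_{n+1}+|u_n-\bar Pu_{n+1}|\bigr).
\]
The right-hand side is $O(h)$ in $\LL$. Therefore $\max_cq^c_n\to H^\star[\Gamma w]-L_{\bar c}w$, and (ii) follows from \eqref{eq:weak} with $c=\bar c$.

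The same bound gives $F(\Gamma w,c_n)\to0$ in $\LL$. Thus $c_n\to c_w$ in measure on the set $U$ described in (iii). Given $\delta>0$, split $U$ into finitely many sets $U_i$ on which $c_w$ is within $\delta$ of a constant $c^{(i)}\in\K$. We have
$|\Theta^N-\Theta^N_{c^{(i)}}|\le C|c_n-c^{(i)}|\,\Sq u_{n+1}/h$, and $\Sq u_{n+1}/h$ is bounded in $\LL$. By \eqref{eq:weak}, $\Theta$ is within $C\delta$ of $\sum_i\mathbf 1_{U_i}(\partial_t+L_{c^{(i)}})u$ in $L^1(U)$. Letting $\delta\downarrow0$ proves (iii).
\end{proof}

\subsection{The envelope defect}

Let $V_n=Z_{n,0}=\max_cP_h^cw_{n+1}$ be the exact Bellman update. It is locally Lipschitz. At each point $y$, the smooth function $P_h^cw_{n+1}$ with $c=c_n(y)$ touches it from below. Comparing first and second differences, we obtain
\begin{equation}\label{eq:envelope}
\nabla V_n=Z_{n,1}\quad\text{a.e.},\qquad M_n\coloneqq D^2V_n-Z_{n,2}\ge0\quad\text{in distributions}.
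\end{equation}
Thus the \emph{defect} $M_n$ is a measure with values in the positive semidefinite matrices. Write $e_n=w_n-V_n$. The regression error is
\[
\Delta_n\coloneqq Jw_n-Z_n=(e_n,\nabla e_n,s_n),\qquad s_n=D^2e_n+M_n .
\]
Since $\Delta_n/h$ is bounded in $\LL$, we have $\sum_n\|\Delta_n\|\le C$.

Test the identity $\Tr M_n=\Tr s_n-\dv\nabla e_n$ against $(1+|y|^2)^k\mu_n$ times a cutoff, and integrate by parts once. Removing the cutoff gives
\begin{equation}\label{eq:moments}
\int(1+|y|^2)^k\mu_n\,d\Tr M_n\le C_k\|\Delta_n\|,\qquad k\ge0 .
\end{equation}
For a polynomial $\phi$, define
\[
\mathcal A_t\phi=\phi-\eta_1\mu_t^{-1}\dv(\mu_t\nabla\phi)
+\eta_2\mu_t^{-1}\dv\dv\bigl(\mu_t(2D^2\phi+\Tr[D^2\phi]\,I_d)\bigr).
\]
This operator does not increase the degree, and $\int\phi\,\mathcal A_t\phi\,d\mu_t=\|J\phi\|^2\ge\|\phi\|^2$. It is therefore invertible on the polynomials of degree at most $k$, uniformly in $t$. The orthogonality of $\Delta_n$ to $J\phi$ now reads
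\begin{equation}\label{eq:normal}
\int e_n\,\mathcal A_{t_n}\phi\,d\mu_n=-\eta_2\int\mu_n\,\langle D^2\phi,dM_n\rangle_* ,
\end{equation}
where \eqref{eq:moments} justifies the integrations by parts.

\begin{proposition}[Sum rule]\label{prop:sum}
Assume \textup{(H1)--(H3)}, and let $\psi_t=\mathcal A_t(|y|^2/2)$. Along a subsequence as in Proposition~\ref{prop:limit},
\begin{equation}\label{eq:sum}
(d+2)\,\eta_2\sum_{n<N}\int\mu_n\,d\Tr M_n\longrightarrow\int_0^T\!\!\int\mathcal R(w)\,\psi_t\,d\mu_t\,dt .
\end{equation}
If $\mathcal R(w)=0$, then $\Delta_n/h\to0$ in measure.
\end{proposition}

\begin{proof}
Take $\phi=|y|^2/2$ in \eqref{eq:normal} and note that $\langle I_d,M\rangle_*=(d+2)\Tr M$. By Proposition~\ref{prop:limit}(ii), $-e_n/h\rightharpoonup\mathcal R(w)$. This proves \eqref{eq:sum}.

Assume now that $\mathcal R(w)=0$. We treat the three components of $\Delta_n$ in turn. By \eqref{eq:sum}, \eqref{eq:moments} and the Cauchy-Schwarz inequality,
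\begin{equation}\label{eq:Mzero}
\sum_n\int(1+|y|^2)^k\mu_n\,d\Tr M_n\to0\qquad\text{for every }k.
\end{equation}
The invertibility of $\mathcal A_t$ and \eqref{eq:normal} give $\sum_n\|\mathbf 1_{\Lambda\le k}e_n\|\to0$. On the other hand, $\|\mathbf 1_{\Lambda>k}e_n\|\le Ck^{-1/2}\|\nabla e_n\|$ and $\sum_n\|\nabla e_n\|\le C$. Hence
\begin{equation}\label{eq:ezero}
\sum_n\|e_n\|\to0 .
\end{equation}

In the rest of the proof, $L^p$ norms refer to Lebesgue measure. Apply the inequality $\|\nabla f\|_{L^1}^2\le C\|f\|_{L^1}\|D^2f\|_{\mathrm{TV}}$ to $f=e_n\mu_n$ and to $f=e_n\partial_i\mu_n$. In both cases $\|f\|_{L^1}\le C\|e_n\|$, while $\|D^2f\|_{\mathrm{TV}}\le C\|\Delta_n\|$ by \eqref{eq:moments}. With \eqref{eq:ezero} and the Cauchy-Schwarz inequality in $n$, this gives
\begin{equation}\label{eq:gradzero}
\sum_n\bigl\|(\mu_n+|\nabla\mu_n|)\,\nabla e_n\bigr\|_{L^1}\to0 .
\end{equation}

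It remains to treat $s_n$. Let $\mathfrak H$ be the projection onto Hessian fields given by the Fourier multiplier
\[
B\longmapsto\frac{\langle B,\xi\xi^\top\rangle_*}{3|\xi|^4}\,\xi\xi^\top .
\]
We have $\mu_ns_n=D^2(\mu_ne_n)+\omega_n$, where
\[
\omega_n=\mu_nM_n-\nabla e_n\nabla\mu_n^\top-\nabla\mu_n\nabla e_n^\top-e_nD^2\mu_n .
\]
By \eqref{eq:Mzero}--\eqref{eq:gradzero}, $\sum_n\|\omega_n\|_{\mathrm{TV}}\to0$. The operator $1-\mathfrak H$ vanishes on Hessians. Its symbol is smooth away from the origin and homogeneous of degree zero, so it is of weak type $(1,1)$ \cite{Ste70}. Mollifying and passing to the limit in $L^2$, we obtain, for each $\varepsilon>0$,
\begin{equation}\label{eq:weaktype}
h\sum_n\operatorname{Leb}\bigl\{|(1-\mathfrak H)(\mu_ns_n)|>\varepsilon h\bigr\}\le\frac C\varepsilon\sum_n\|\omega_n\|_{\mathrm{TV}}\to0 .
\end{equation}

For the other part, use the orthogonality of $\Delta_n$ to the jet of $e^{-i\xi\cdot y}$. Since $\mu_n\nabla e_n=\nabla(\mu_ne_n)-e_n\nabla\mu_n$, it gives
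\[
\bigl|\langle\widehat{\mu_ns_n},\xi\xi^\top\rangle_*\bigr|\le C(1+|\xi|^2)\bigl(|\widehat{\mu_ne_n}|+|\widehat{e_n\nabla\mu_n}|\bigr).
\]
We use this for $|\xi|>\delta$, and the bound $|\widehat{\mu_ns_n}|\le C\|s_n\|$ for $|\xi|\le\delta$. Plancherel's identity yields
\[
\|\mathfrak H(\mu_ns_n)\|_{L^2}\le C_\delta\|e_n\|+C\delta^{d/2}\|s_n\| .
\]
Thus $\sum_n\|\mathfrak H(\mu_ns_n)\|_{L^2}\to0$. Together with \eqref{eq:weaktype}, this shows that $s_n/h\to0$ in measure on bounded sets, and hence for the Gaussian measure.
\end{proof}

\subsection{Characterization of convergence}

\begin{theorem}[Convergence only for Black-Scholes payoffs]\label{thm:main}
Assume \textup{(H1)--(H3)}, and fix $\eta_1,\eta_2>0$. For the scheme \eqref{eq:scheme}, with any choice of maximizers, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\displaystyle\liminf_{N\to\infty}\,h\sum_{n<N}\int|w_n-W(t_n,\cdot)|^2\,d\mu_n=0$.
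\item The payoff is of Black-Scholes type.
\item $w_n=W(t_n,\cdot)$ for all $n$ and $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (c) implies (a).

Assume (a). By Proposition~\ref{prop:limit}, there is a subsequence with limit $w=W$. Along it, $Jw_0\to JW(0,\cdot)$ in $L^2(\mu_0)$. Moreover, $\Delta_n/h$ is bounded in $\LL$, and tends to zero in measure by Proposition~\ref{prop:sum}. Let $\nu$ be the uniform law on any ball centered at $y_0$, and start the actor's process from $\nu$. Since $Z_n(Y_n)=\E[Jw_{n+1}(Y_{n+1})\mid Y_n]$, telescoping gives
\[
\int Jw_0\,d\nu-\E[JG(Y_N)]=h\sum_{n<N}\int\frac{\Delta_n}h\,\rho_n\,d\mu_n .
\]
By Lemma~\ref{lem:density}, all terms are integrable. To see that the right-hand side tends to zero, split the integral according to whether $|\Delta_n/h|\le\varepsilon$. The first part is at most $\varepsilon T$. The second is carried by a set of vanishing measure, and tends to zero by the Cauchy-Schwarz inequality and the uniform integrability of $\rho_n^2$. Thus \eqref{eq:transport} holds, and Proposition~\ref{prop:rigid} gives (b).

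Assume (b), and suppose that $w_{n+1}=W(t_{n+1},\cdot)$. For $c\in\K$, It\^o's formula gives
\[
W(t_n,y)-P_h^cw_{n+1}(y)=\int_0^hP_s^c\bigl[F(\Gamma W(t_n+s,\cdot),c)\bigr](y)\,ds\ge0,
\]
with equality for $c=c^\circ$. If $c$ is a maximizer at one point $y$, the right-hand side vanishes there. The Gaussian kernel is positive, so it then vanishes at every point, and $P_h^cw_{n+1}=W(t_n,\cdot)$ identically. Consequently $Z_n=JW(t_n,\cdot)$ and $w_n=W(t_n,\cdot)$. Backward induction proves (c).
\end{proof}

\begin{remark}
We do not prove that the limit point in Proposition~\ref{prop:limit} is unique; the theorem covers all of them. We also leave open whether (H3) can be dropped for Gaussian sampling, as it can for the conclusion of Theorem~\ref{thm:onpolicy}.
\end{remark}

\subsection{A consistent second-order loss}

Curvature can be supervised without bias by differencing the first-order targets, with the actor evaluated separately at the two points. For $\delta>0$ and a vector field $v$, put
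\[
D_{\delta,\zeta}v(y)=\frac{\zeta^\top\bigl(v(y+\delta\zeta)-v(y-\delta\zeta)\bigr)}{2\delta}.
\]

\begin{proposition}\label{prop:repair}
Assume \textup{(H1)} and \textup{(H2)}. In \eqref{eq:scheme}, minimize over locally Lipschitz functions and replace the Hessian term by
\[
\eta_2'\int\E\bigl|D_{\delta,\zeta}\nabla w-D_{\delta,\zeta}Z_{n,1}\bigr|^2d\mu_n,\qquad \zeta\sim\mathcal N(0,I_d),
\]
with any $\eta_2'\ge0$ and $\delta>0$. Then $w_n$ is the value for controls that are constant between grid times, and $0\le W(t_n,\cdot)-w_n\le Ch^{1/4}$.
\end{proposition}

\begin{proof}
If $w_{n+1}$ is Lipschitz, so is $V_n$, and the first identity in \eqref{eq:envelope} holds. Hence the loss vanishes exactly at $w=V_n$, and the scheme is the Bellman recursion. The error bound is \cite[Theorem~2.1]{JPR19}, which gives the rate $h^{1/4}$ for bounded Lipschitz coefficients and a Lipschitz terminal reward.
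\end{proof}

The choice $\eta_2'=0$ is the first-order Sobolev scheme of \cite{Abb26spg}.

\section{Explicit results for one asset}
\label{sec:one}

\subsection{The size of the bias}

Let $d=1$ and $\K=[\bar c-\varepsilon,\bar c+\varepsilon]$, so that $H^\star[\gamma]=\bar c\gamma+\varepsilon|\gamma|$. Denote by $W^\varepsilon$ the price and by $w^\varepsilon$ any limit point of the scheme. Set $v_t=(t+t_*)\bar c$ and $\gamma^0(t,\cdot)=P^{\bar c}_{T-t}\Gamma G$. The next result shows that the bias appears at first order in $\varepsilon$, like the uncertainty premium itself.

\begin{proposition}\label{prop:bias}
Assume \textup{(H2)}, and let $g$ be neither convex nor concave. As $\varepsilon\downarrow0$,
\[
\frac1\varepsilon\int\partial^2_{yy}(w^\varepsilon-W^\varepsilon)(0,\cdot)\,d\mu_0\longrightarrow
-\int_0^T\frac{12\,\eta_2}{v_t^2+2\eta_1v_t+6\eta_2}
\sum_{y:\,\gamma^0(t,y)=0}|\partial_y\gamma^0(t,y)|\,\mu_t(y)\,dt<0 .
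\]
\end{proposition}

\begin{proof}
For $t<T$, the function $\gamma^0(t,\cdot)$ is analytic and not identically zero, so its zeros are isolated. Denote by $\mathsf m(t)$ the sum in the statement.

Assumption (H3) holds for small $\varepsilon$, with uniform constants in Lemma~\ref{lem:energy}. By \eqref{eq:lip}, $(Z_n-\bar Pu_{n+1})/h$ is $O(\varepsilon)$ in $\LL$. So is its weak limit $R^\varepsilon=\Theta-(\partial_t+L_{\bar c})Jw^\varepsilon$. Since $\bar P$ is a contraction, \eqref{eq:recursion} also gives $\sup_t\|Jw^\varepsilon-JW^0\|\le C\varepsilon$. It follows that $\sgn\Gamma w^\varepsilon\to\sgn\gamma^0$ in measure, and that the bounded family $J\Gamma w^\varepsilon$ converges weakly to $J\gamma^0$. By Proposition~\ref{prop:limit}(iii), $R^\varepsilon=\varepsilon\sgn(\Gamma w^\varepsilon)J\Gamma w^\varepsilon$ outside a set of vanishing measure. Hence
\[
R^\varepsilon/\varepsilon\rightharpoonup\sgn(\gamma^0)J\gamma^0\qquad\text{in }\LL .
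\]

Let $\phi_t=\partial^2_{yy}\mu_t/\mu_t$. This is a second-degree Hermite polynomial, with $\phi_t''=2/v_t^2$ and
\[
\mathcal A_t\phi_t=\lambda_t\phi_t,\qquad\lambda_t=1+2\eta_1/v_t+6\eta_2/v_t^2 .
\]
The measure $\partial^2_{yy}|\gamma^0|-\sgn(\gamma^0)\partial^2_{yy}\gamma^0$ consists of a mass $2|\partial_y\gamma^0|$ at each zero. As $\langle B,B'\rangle_*=3BB'$ in dimension one,
\[
\int\langle\sgn(\gamma^0)J\gamma^0,J\phi_t\rangle_\eta\,d\mu_t
=\lambda_t\int|\gamma^0|\phi_t\,d\mu_t-\frac{12\eta_2}{v_t^2}\,\mathsf m(t).
\]
Proposition~\ref{prop:limit}(i) therefore gives, weakly in $L^2(0,T)$,
\begin{equation}\label{eq:firstorder}
\frac1\varepsilon\int(\partial_t+L_{\bar c})w^\varepsilon\,\phi_t\,d\mu_t\rightharpoonup
-\int|\gamma^0|\phi_t\,d\mu_t+\frac{12\eta_2}{v_t^2\lambda_t}\,\mathsf m(t).
\end{equation}

For the true price, $(\partial_t+L_{\bar c})W^\varepsilon=-\varepsilon|\Gamma W^\varepsilon|$, and the bounds of Lemma~\ref{lem:W} are uniform in $\varepsilon$. Interior $L^2$ estimates for the heat equation and boundedness give $\Gamma W^\varepsilon\to\gamma^0$ in $\LL$. Thus $W^\varepsilon$ satisfies \eqref{eq:firstorder} without the last term. Since $\phi_t\mu_t$ solves the forward equation of $L_{\bar c}$, the difference $f=w^\varepsilon-W^\varepsilon$ satisfies
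\[
\frac d{dt}\int\partial^2_{yy}f\,d\mu_t=\int(\partial_t+L_{\bar c})f\,\phi_t\,d\mu_t,\qquad f(T,\cdot)=0 .
\]
Integration in time gives the limit.

If $\mathsf m$ vanished a.e., then $|\gamma^0|$ would be a bounded solution of $(\partial_t+L_{\bar c})|\gamma^0|=0$. This would force $|P_T^{\bar c}\Gamma G|=P_T^{\bar c}|\Gamma G|$, which is impossible because $\Gamma G$ changes sign.
\end{proof}

\subsection{The recursion for the Gamma alone}

The dual bound of \cite{Abb26} needs only a Gamma field, so one may regress this field directly on its frozen-action target. Let $d=1$ and $\K=[\sigma_{\min}^2,\sigma_{\max}^2]$. Since $P_h^cw-w=\int_0^{ch}P^1_s\Gamma w\,ds$, the actor also depends only on the Gamma. We obtain the closed recursion
\begin{equation}\label{eq:gamma}
c_n(y)\in\arg\max_{c\in\K}\int_0^{ch}P_s^1\gamma_{n+1}(y)\,ds,\qquad
\gamma_n(y)=\bigl(P_h^c\gamma_{n+1}\bigr)(y)\big|_{c=c_n(y)} .
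\end{equation}
Here $H^\star$ is an increasing bijection of $\R$. We denote its inverse by $\beta$.

\begin{proposition}\label{prop:theta}
Assume $1<\sigma_{\max}/\sigma_{\min}<(3+\sqrt5)/2$, and let $\bar c$ be the midpoint of $\K$. Start \eqref{eq:gamma} from a bounded Lipschitz function $\gamma_N=\kappa$. Let $\widetilde G$ be a Lipschitz solution of $\Gamma\widetilde G=\beta(\kappa)$, and let $\widetilde W$ be its UVM price. Then $\gamma_n$ converges to $-\partial_t\widetilde W(t_n,\cdot)$ in $L^2(\mu_n)$, uniformly in $n$.
\end{proposition}

\begin{proof}
Such a payoff is given by $\widetilde G'(y)=-2\int_y^\infty e^{y-z}\beta(\kappa(z))\,dz$. Lemma~\ref{lem:energy} applies to $u_n=\gamma_n$. The actor maximizes the last expression in \eqref{eq:q}, with $\gamma_{n+1}$ in place of $\Gamma w_{n+1}$. The proof of Proposition~\ref{prop:limit} therefore applies, with no projection and with $\Theta=0$.

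Every limit point $\gamma$ is bounded, and has one time derivative and two space derivatives in $\LL$. In one space dimension, this makes it continuous. Almost everywhere on $\{\gamma\ne0\}$ it satisfies $\partial_t\gamma+c\,\Gamma\gamma=0$, where $c=\sigma_{\max}^2$ if $\gamma>0$ and $c=\sigma_{\min}^2$ if $\gamma<0$. Almost everywhere on $\{\gamma=0\}$, both $\partial_t\gamma$ and $\Gamma\gamma$ vanish. Hence $\partial_t\beta(\gamma)+\Gamma\gamma=0$ a.e.

Set $\widetilde w(t,\cdot)=\widetilde G+\int_t^T\gamma(s,\cdot)\,ds$. Then $\Gamma\widetilde w=\beta(\gamma)$ and $\partial_t\widetilde w=-\gamma$. Thus $\widetilde w$ is a classical solution of $\mathcal R(\widetilde w)=0$ with linear growth and terminal value $\widetilde G$, so $\widetilde w=\widetilde W$. The limit point is unique, and the whole sequence converges.
\end{proof}

\begin{remark}
For the natural choice $\kappa=\Gamma G$, the auxiliary payoff satisfies, in the price variable,
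\[
\widetilde g''=(g'')^+/\sigma_{\max}^2-(g'')^-/\sigma_{\min}^2 .
\]
The recursion thus learns minus the Theta of an option whose long and short legs have been weighted differently. For $\kappa=H^\star[\Gamma G]$, we may take $\widetilde G=G$, and $\beta(\gamma_n)$ converges to the true field $\Gamma W$. In the setting of the proposition, the action can therefore be frozen without bias if one propagates $H^\star[\Gamma]$ in place of $\Gamma$.
\end{remark}

\appendix

\section{Technical proofs}
\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:W}]
The equation is convex and uniformly parabolic, with constant coefficients. The Evans-Krylov theorem \cite{Kry87} therefore gives interior $\mathcal C^{1,2}$ regularity. The function $W(t,\cdot)$ is a supremum of averages of translates of $G$, so $|\nabla W|\le C$ and $D^2W\ge-CI_d$. It\^o's formula gives $|W(T-s,\cdot)-G|\le Cs$, and dynamic programming then gives $|\partial_tW|\le C$. For a fixed $c\in\K$, the equation now yields $c:D^2W\le C$. Together with the lower bound, this bounds $D^2W$.
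\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:onestep}]
Let $\ell_{c,m}$ be the density of $\mathcal N(m,c)$ with respect to $\mathcal N(0,\bar c)$. On $\{0<c<2\bar c\}\times\R^d$, the map $(c,m)\mapsto\ell_{c,m}$ is smooth with values in $L^2(\mathcal N(0,\bar c))$. With $\xi\sim\mathcal N(0,\bar c)$, a Gaussian integral gives
\begin{equation}\label{eq:chi}
\E\bigl(\ell_{c,0}(\xi)-1\bigr)^2=\frac{\det\bar c}{\sqrt{\det c\,\det(2\bar c-c)}}-1 .
\end{equation}
By (H3) and compactness, this is at most $\theta^2/2$ on $\K$, for some $\theta<1$.

Put $Y^\pm=y+hb(\bar c)\pm\sqrt h\,\xi$. For fixed $y$, the law of $Y^+$ has a bounded density with respect to $\mu_{n+1}$, and
\[
P_h^cf(y+\sqrt h\,z)=\E\bigl[\ell_{c,\,z+\sqrt h\,b(c-\bar c)}(\xi)\,f(Y^+)\bigr].
\]
This proves smoothness. Now take $z=0$. Let $\Sq_0f(y)$ and $\Sq_1f(y)$ be the standard deviations of $\frac12(f(Y^+)+f(Y^-))$ and of $f(Y^+)$. Differences of densities have mean zero, and $\ell_{c,0}$ is even. The map $c\mapsto\ell_{c,\sqrt h\,b(c-\bar c)}-\ell_{c,0}$ is $C\sqrt h$-Lipschitz from $\widehat\K$ to $L^2$. The Cauchy-Schwarz inequality thus gives
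\begin{equation}\label{eq:CS}
|(P_h^c-P_h^{c'})f|\le\|\ell_{c,0}-\ell_{c',0}\|_{L^2}\,\Sq_0f+C\sqrt h\,|c-c'|\,\Sq_1f .
\end{equation}

When $y\sim\mu_n$, both $Y^+$ and $Y^-$ have law $\mu_{n+1}$, and their correlation is $2\varrho_n^2-1\in[0,\varrho_n^4]$. If $f_k$ denotes the $k$-th chaos of $f$, Mehler's formula gives
\begin{align*}
\|\Sq_0f\|^2&=\sum_k\Bigl(\frac{1+(2\varrho_n^2-1)^k}2-\varrho_n^{2k}\Bigr)\|f_k\|^2
\le\sum_k\frac{(1-\varrho_n^{2k})^2}2\|f_k\|^2\le2\|Q_nf\|^2,\\
\|\Sq_1f\|^2&=\sum_k(1-\varrho_n^{2k})\|f_k\|^2\le2\langle f,Q_nf\rangle .
\end{align*}
Taking $c'=\bar c$ in \eqref{eq:CS} proves \eqref{eq:cordes}. Setting $\Sq f=\Sq_0f+\sqrt h\,\Sq_1f$ proves \eqref{eq:lip}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
Let $m_n=\rho_n\mu_n$ be the Lebesgue density of $Y_n$.

We first control the tails. Let $\mu'_n$ be the sampling law with $t_*/2$ in place of $t_*$. The proofs of Lemmas~\ref{lem:onestep} and~\ref{lem:energy} remain valid for it, since $h\le t_*/2$. Given bounded functions $f_n$, apply Lemma~\ref{lem:energy} to
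\[
u_N=0,\qquad u_n(y)=\E[u_{n+1}(Y_{n+1})\mid Y_n=y]+hf_n(y).
\]
As $\nu$ has a bounded density with respect to $\mu'_0$,
\[
h\sum_{n<N}\E f_n(Y_n)=\int u_0\,d\nu\le C\Bigl(h\sum_{n<N}\int f_n^2\,d\mu'_n\Bigr)^{1/2}.
\]
By duality, $h\sum_n\int m_n^2/\mu'_n\,dy\le C$. The ratio $\mu'_n/\mu_n$ tends to zero at infinity, uniformly in $n$ and $N$. Therefore $h\sum_n\int_{|y|>R}\rho_n^2\,d\mu_n\to0$ as $R\to\infty$, uniformly in $N$.

It now suffices to bound $h\sum_n\int m_n^q\,dy$ for some $q>2$. We use Campanato's perturbation argument \cite{Cam67}. After a linear change of variables, we may assume that $\bar c=I_d$. The process then has a bounded drift $\mathsf b_t$ and covariance $I_d+A_t$. By \eqref{eq:chi},
\[
\tfrac12|A_t|^2\le\det(I_d-A_t^2)^{-1/2}-1\le\tfrac12\theta^2 .
\]
Add to the whole path one independent $\mathcal N(0,2hI_d)$ variable. Call the result $\widetilde Y$, and let $\widetilde m(t,\cdot)$ be its density, which is bounded for fixed $h$. For $t\in[t_{n-1},t_n]$, compare the Gaussian laws of $Y_n$ and $\widetilde Y_t$ given $Y_{n-1}$. Both covariances are of order $h$, the second exceeds the first by at least $hI_d/C$, and the means differ by $O(h)$. Hence $m_n\le C\widetilde m(t,\cdot)$. Since $m_0$ is bounded, it remains to bound $\widetilde m$ in $L^q((0,T)\times\R^d)$.

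For $f\in\mathcal C_c^\infty((0,T)\times\R^d)$, let $v$ be the bounded solution of $\partial_tv+\frac12\Tr D^2v-\lambda v=-f$ with $v(T,\cdot)=0$. For $p\in(1,2]$, the standard heat estimates read
\[
\|v(0,\cdot)\|_{L^p}\le C\|f\|_{L^p},\qquad
\|\nabla v\|_{L^p}\le C\lambda^{-1/2}\|f\|_{L^p},\qquad
\|\tfrac12D^2v\|_{L^p}\le C_{p,\lambda}\|f\|_{L^p}.
\]
Plancherel's identity gives $C_{2,\lambda}\le1$, and the Riesz-Thorin theorem then gives $\limsup_{p\uparrow2}C_{p,\lambda}\le1$. By It\^o's formula,
\[
\E\int_0^Te^{-\lambda t}f(t,\widetilde Y_t)\,dt
=\E v(0,\widetilde Y_0)+\E\int_0^Te^{-\lambda t}\bigl(\tfrac12A_t:D^2v+\mathsf b_t\cdot\nabla v\bigr)(t,\widetilde Y_t)\,dt .
\]
Let $q$ be the conjugate exponent of $p$, and take the supremum over $\|f\|_{L^p}\le1$. We obtain
\[
\|e^{-\lambda t}\widetilde m\|_{L^q}\le C+\bigl(\theta C_{p,\lambda}+C\lambda^{-1/2}\bigr)\|e^{-\lambda t}\widetilde m\|_{L^q}.
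\]
Choose $\lambda$ large, and then $p<2$ close to $2$, so that the factor in parentheses is less than one. The norm is finite, so it can be absorbed, which completes the proof.
\end{proof}

\end{document}
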